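# An Exact Cutting-plane Decomposition Algorithm for Two-Stage Distributionally Robust Convex Programs with Mixed-Integer Variables in Both Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Dey and Mehrotra proved that, given a convex programming oracle, a distributionally robust two-stage mixed-integer convex program can be solved exactly by a finite cutting-plane decomposition. Their theorem requires a pure binary first stage and regularity conditions. We prove finite exact convergence for a first stage with general integer and continuous variables, without any constraint qualification, recourse assumption or continuity assumption. The master problem is a linear program, and every integer subproblem involves one scenario. Scenarios are coupled only in a continuous polishing step. For a small enough parameter, this step is applied only to optimal integer assignments. For every polyhedral ambiguity set, we determine exactly how many scenarios a deterministic finite exact algorithm must be able to couple in one convex program. We also show that our number of polishing steps is optimal in the worst case.

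## 1 Introduction

We study the program

$$
v^*=\min\Big\{c^\top x+\max_{p\in\mathcal P}\sum_{\omega=1}^N p_\omega Q_\omega(x):\ x\in X\cap(\mathbb Z^{l}\times\mathbb R^{d})\Big\},\tag{P}
$$

where $\mathcal P$ is a set of probability vectors on $N$ scenarios and

$$
Q_\omega(x)=\min\{h_\omega^\top y:\ (x,y)\in C_\omega,\ y_Z\text{ integer}\}.
$$

The subscript $Z$ marks the integer variables, and infeasible problems have value $+\infty$. Put $n=l+d$. We include the constraint $x\in X$ in every $C_\omega$, and write

$$
c_\omega(x,y)=c^\top x+h_\omega^\top y,\qquad \rho(\theta)=\max_{p\in\mathcal P}p^\top\theta .
$$

The function $\rho$ is nondecreasing and satisfies $\rho(\theta+\alpha\mathbf 1)=\rho(\theta)+\alpha$. So (P) amounts to minimizing the cost $\rho\big((c_\omega(x,y_\omega))_\omega\big)$ over mixed-integer points $(x,y_\omega)\in C_\omega$ with a common $x$.

**Assumption 1.** The sets $X$, $C_\omega$ and $\mathcal P$ are compact and convex, and $\bar p:=\min_\omega\max_{p\in\mathcal P}p_\omega>0$. Numbers $R,H>0$ are given such that $X\subseteq B:=[-R,R]^n$ and $|c_\omega|<H$ on $C_\omega$.

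**Assumption 2.** An oracle solves exactly, or declares infeasible, any continuous convex program built from the sets $C_\omega$, linear and convex quadratic functions, and support functions of faces of $\mathcal P$.

**Definition 1.1.** The *width* of an oracle call is the number of scenarios whose sets $C_\omega$ occur in it.

**Definition 1.2.** Let $\mathcal Z_\omega$ be the finite set of integer vectors $(x_Z,y_Z)$ that occur in $C_\omega$. A *pattern* is an element $\zeta$ of $\mathcal Z=\prod_\omega\mathcal Z_\omega$. It is *consistent* if its $x_Z$-parts agree. To *polish* a consistent pattern is to solve (P) with all integer variables fixed to it. The resulting value is $v(\zeta)$. The pattern is *optimal* if $v(\zeta)=v^*<\infty$.

### 1.1 Justification of assumptions

Replacing $\mathcal P$ by its convex hull does not change (P). The condition $\bar p>0$ only removes scenarios that have probability zero under every admissible distribution. Compactness and an exact oracle are also assumed in [1]. For polyhedral $\mathcal P$, the support functions in Assumption 2 are given by linear constraints. For $d=0$ they only need to be evaluated, as in [1].

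We do not use the relative-interior and subdifferential-product conditions of [1], nor its subgradient and normal-cone oracles. The functions $Q_\omega$ may be discontinuous and may take the value $+\infty$.

Polishing every pattern would solve (P) finitely, but $|\mathcal Z|$ is in general exponential in $N$. We therefore also control which patterns are polished and how wide the calls are.

### 1.2 Literature review

Table 1 lists the closest decomposition results.

| Work | First stage | Recourse | Guarantee |
|---|---|---|---|
| Luo, Dey, Mehrotra [1] | binary | mixed-integer convex | finite and exact, under regularity conditions |
| Li, Grossmann [2] | mixed-binary | mixed-binary convex | finite and $\epsilon$-optimal, with spatial branching |
| van der Laan, Romeijnders [3] | mixed-integer | mixed-integer linear | convergence in the limit, with linear cuts |
| Zhang, Jiang [4] | mixed-integer | mixed-integer nonlinear | convergence in the limit, with nonlinear regularizers |
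| This paper | mixed-integer | mixed-integer convex | finite and exact, with linear cuts |

*Table 1. Decomposition algorithms for integer recourse.*

Finite convergence of outer approximation under a constraint qualification goes back to Duran and Grossmann [5]. Tamm and Kronqvist [6] need the qualification only at optimal integer assignments. Applied to (P), these methods keep the integer variables of all scenarios in one master problem. Ralphs and Hassanzadeh [7] treat linear problems with mixed-integer variables in both stages by placing nonconvex bounds from branch-and-bound trees in the master problem.

The finiteness proofs of Laporte and Louveaux [8], Ahmed [9] and [1, Theorem 4.1] use the fact that there are finitely many first-stage decisions. This fails for $d\ge1$.

Our algorithm builds on three earlier ideas: the scaled cuts of [3], the polishing step of [1, 5], and the exclusion of evaluated solutions from the lower bound, as in [9]. Here the excluded objects are integer patterns of both stages. Other borrowed ideas are credited where they are used.

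### 1.3 Contributions of this paper

For a face $G$ of $\mathcal P$, let $\operatorname{supp}G$ be the set of $\omega$ such that $p_\omega>0$ for some $p\in G$. Define

$$
\kappa_j=\max\{|\operatorname{supp}G|:\dim G\le j\}.
$$

For a polytope $\mathcal P$ and $d\ge1$, also define

$$
E(G)=\begin{cases}\operatorname{supp}G,&\dim G<d,\\ \{\omega: p_\omega\text{ is not constant on }G\},&\dim G=d,\end{cases}
\qquad w=\max_{\dim G\le d}|E(G)| .
$$

Then $\kappa_{d-1}\le w\le\kappa_d$. Our results are as follows.

- A decomposition algorithm solves (P) exactly, with an explicit bound on the number of cuts. For a small enough parameter it polishes only optimal patterns (Theorem 2.1). This extends the finite convergence theorem of [1] to arbitrary mixed-integer first stages and removes its regularity conditions. The case $N=1$ covers single-stage programs.
- Polishing can be done with width $1$ if $d=0$, with width $\kappa_d$ in general, and with width $w$ if $\mathcal P$ is a polytope (Theorem 3.1).
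- For every polytope $\mathcal P$ and every $d\ge1$, no deterministic finite exact algorithm has width less than $w$ (Theorem 4.1).
- One coupled convex program per optimal pattern is necessary in the worst case, already for $d=1$ (Theorem 4.2).

For example, $w=N$ if $\mathcal P$ has a vertex with positive coordinates, as in risk-neutral problems. For the worst-case objective, $w=\min\{N,d+1\}$. For the average of the $k\ge2$ worst scenarios, $w=\min\{N,k+d-1\}$. If $\mathcal P$ is defined by $m$ moment equations, then $w\le d+m+1$ for every $N$.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Faces are nonempty, and $\mathcal P$ is a face of itself. We use the convention $0\cdot\infty=0$.

## 2 A Finitely Convergent Cutting-plane Decomposition Algorithm

### 2.1 Algorithm development

Fix $\delta\in(0,1/2)$. This parameter affects the amount of work, but the output is exact for every choice. Set

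$$
\mu=\frac{\delta}{4nR^2},\qquad s=\frac{\mu\delta^2}{2},\qquad t=\frac{2H+2\delta}{\bar p\,s}.
$$

The algorithm stores the set $\mathcal J$ of polished patterns and a function $\varphi$, the maximum of the affine cuts generated so far. The master problem is the linear program $L=\min_B\varphi$.

We first tilt $\varphi$ so that its near-minimizers are close together. This is an elementary polyhedral analogue of Stegall's variational principle.

**Lemma 2.1.** Finitely many linear programs yield a point $\hat x\in B$ and an affine function $\lambda(x)=a^\top x+b$ such that $\|a\|_\infty\le\delta/(2nR)$, $b=\min_{x\in B}(\varphi(x)-a^\top x)$, and

$$
\varphi(x)-\lambda(x)>s\quad\text{for all }x\in B\text{ with }\|x-\hat x\|_\infty>\delta.\tag{2.1}
$$

Moreover, $|b-L|\le\delta/2$, and $\lambda\le L+\delta$ on $B$.

*Proof.* Start from any $\hat x\in B$ and put $a=2\mu\hat x$. With $2n$ linear programs, test whether the polytope

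$$
\{x\in B:\ \varphi(x)\le\varphi(\hat x)+a^\top(x-\hat x)+s\}
$$

contains a point $x'$ with $\|x'-\hat x\|_\infty>\delta$. If it does, then

$$
\varphi(x')-\mu\|x'\|^2\le\varphi(\hat x)-\mu\|\hat x\|^2-\mu\|x'-\hat x\|^2+s<\varphi(\hat x)-\mu\|\hat x\|^2-s .
$$

In that case replace $\hat x$ by $x'$ and repeat. The process ends because $\varphi-\mu\|\cdot\|^2$ is bounded on $B$.

At the end, define $b$ as stated. Then $\lambda(x)\le\varphi(\hat x)+a^\top(x-\hat x)$, which gives (2.1). Finally, $\|a\|_\infty\le2\mu R=\delta/(2nR)$, so $|a^\top x|\le\delta/2$ on $B$. This gives the last two claims. ∎

For $\zeta_\omega\in\mathcal Z_\omega$, define the single-scenario value

$$
m_\omega(\zeta_\omega)=\min\big\{c_\omega(x,y)+t(\varphi(x)-\lambda(x)):\ (x,y)\in C_\omega,\ (x_Z,y_Z)=\zeta_\omega\big\}.\tag{2.2}
$$

The cut is

$$
\eta\ge\frac{t\lambda(x)+\beta}{1+t},\qquad\text{where}\quad \beta=\min_{\zeta\in\mathcal Z\setminus\mathcal J}\rho\big((m_\omega(\zeta_\omega))_\omega\big),\tag{2.3}
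$$

and $\eta$ stands for the total cost. The usual argument for ranking the best solutions of a discrete problem shows that computing $\beta$ does not require a search through $\mathcal Z$.

**Lemma 2.2.** One can compute $\beta$ and a minimizer $\zeta$, or conclude that $\mathcal J=\mathcal Z$, with at most $N(|\mathcal J|+1)$ single-scenario mixed-integer convex programs and $N|\mathcal J|+1$ evaluations of $\rho$.

*Proof.* Rank each $\mathcal Z_\omega$ by increasing $m_\omega$. Among the minimizers in (2.3), take $\zeta$ with the least sum of ranks. Lowering one of its ranks does not increase $\rho$, so every pattern obtained in this way lies in $\mathcal J$.

It follows that each rank of $\zeta$ is at most $|\mathcal J|+1$. It also follows that either all ranks of $\zeta$ equal one, or $\zeta$ arises from a member of $\mathcal J$ by raising one rank by one. So it suffices to compare these candidates. The first $|\mathcal J|+1$ elements of $\mathcal Z_\omega$ are found successively, each time excluding those already found. ∎

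The programs in Lemma 2.2 can themselves be solved by cutting planes in a standard way. Write their bounded integer variables in binary. Use the integer optimality cuts of [8], together with no-good cuts for infeasible or excluded vectors. Solve the resulting mixed 0-1 linear masters by the finite lift-and-project algorithm of [10]. This uses only the values (2.2) and the lower bound $-H$, so it has width one and needs no constraint qualification.

**Algorithm 1.** Start with $\varphi\equiv-H$, $U=H$, $\mathcal J=\emptyset$ and no incumbent.

1. Compute $L=\min_B\varphi$. If $L\ge U$, stop.
2. Compute $\hat x$ and $\lambda$ by Lemma 2.1.
3. Apply Lemma 2.2. If $\mathcal J=\mathcal Z$, stop. Otherwise obtain $\beta$ and $\zeta$.
4. If $\beta>L+2\delta$, add the cut (2.3) to $\varphi$. Otherwise polish $\zeta$ and add it to $\mathcal J$; if $v(\zeta)<U$, store its solution as the incumbent and set $U=v(\zeta)$. Return to Step 1.

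On stopping, return the incumbent. If there is none, declare (P) infeasible.

### 2.2 Convergence analysis

**Definition 2.1.** A pattern $\zeta$ is *$\delta$-optimal* if there are $\hat x\in B$ and points $(x_\omega,y_\omega)\in C_\omega$ with integer parts $\zeta_\omega$ such that

$$
\|x_\omega-\hat x\|_\infty\le\delta\ \text{ for all }\omega,\qquad \rho\big((c_\omega(x_\omega,y_\omega))_\omega\big)\le v^*+2\delta .
$$

Such a pattern is consistent, because $\delta<1/2$.

**Lemma 2.3.** Throughout Algorithm 1, every feasible solution $(x,(y_\omega))$ whose pattern is not in $\mathcal J$ has cost at least $\varphi(x)$. Consequently $v^*\ge\min\{L,U\}$.

*Proof.* The claim holds initially and is preserved when $\mathcal J$ grows. Suppose it holds before a cut is added, and let $\eta$ be the cost of such a solution. The point $(x,y_\omega)$ is feasible in (2.2) for its own integer part. Monotonicity and the translation property of $\rho$ give

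$$
\beta\le\eta+t(\varphi(x)-\lambda(x))\le(1+t)\eta-t\lambda(x).
$$

So the solution satisfies the new cut. The last claim follows because solutions with polished patterns cost at least $U$. ∎

Thus a cut may remove feasible solutions, but only those whose patterns have already been polished.

**Lemma 2.4.** Every pattern polished in Step 4 is $\delta$-optimal.

*Proof.* At Step 4 we have $L<U\le H$, so $L\le v^*$ by Lemma 2.3. Let $(x_\omega,y_\omega)$ attain $m_\omega(\zeta_\omega)$. All these values exceed $-H$, since $\varphi\ge\lambda$ on $B$.

Suppose $\|x_\omega-\hat x\|_\infty>\delta$ for some $\omega$. Then $m_\omega(\zeta_\omega)>-H+ts$ by (2.1). Choosing $p\in\mathcal P$ with $p_\omega\ge\bar p$ gives

$$
\beta>-H+\bar p\,ts=H+2\delta>L+2\delta,
$$

so $\zeta$ would not be polished. Hence every $x_\omega$ is within $\delta$ of $\hat x$. Also $\rho\big((c_\omega(x_\omega,y_\omega))_\omega\big)\le\beta\le L+2\delta\le v^*+2\delta$. ∎

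**Theorem 2.1.** Let Assumptions 1 and 2 hold, and let $\delta\in(0,1/2)$.

(a) Algorithm 1 terminates. It returns an optimal solution of (P) or correctly declares (P) infeasible.

(b) It adds at most

$$
\lceil2+2t\rceil^{\,n}\Big(1+\frac{2(1+t)(2H+\delta)}{\delta}\Big)
$$

cuts to the master problem. Outside polishing, every oracle call has width at most one.

(c) It polishes only $\delta$-optimal patterns, each at most once. There is $\delta_0>0$, depending on the instance, such that for $\delta<\delta_0$ it polishes only optimal patterns.

*Proof.* (b) Put $\sigma=\delta/(1+t)$. If a cut is added in iteration $i$, then $\beta_i>L_i+2\delta\ge\lambda_i+\delta$ on $B$. Hence $\varphi_j\ge\lambda_i+\sigma$ on $B$ in every later iteration $j$, and so

$$
b_j\ge b_i+\sigma-R\|a_j-a_i\|_1 .
$$

The slopes lie in a cube of side $\delta/(nR)$. Divide it into $\lceil2+2t\rceil^n$ cubes of side at most $\sigma/(2nR)$. Along the cut iterations whose slopes lie in one small cube, $b$ increases by at least $\sigma/2$ each time.

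Since $-H\le L<H$, Lemma 2.1 confines $b$ to an interval of length $2H+\delta$. Each small cube therefore accounts for at most $1+2(2H+\delta)/\sigma$ cuts. The statement on width follows from Section 2.1.

(c) The first claim follows from Lemma 2.4 and the exclusion of $\mathcal J$ in (2.3). Suppose $\zeta$ is $\delta$-optimal for arbitrarily small $\delta$. By compactness, the points in Definition 2.1 have a limit in which all $x_\omega$ coincide. This limit is a feasible solution with pattern $\zeta$ and cost at most $v^*$, so $\zeta$ is optimal. Since $\mathcal Z$ is finite, $\delta_0$ exists.

(a) Every iteration except the last adds a cut or polishes a new pattern, so the algorithm terminates. At termination, either $L\ge U$ or $\mathcal J=\mathcal Z$. In both cases $v^*\ge U$. An incumbent is therefore optimal. If there is none, then $v^*\ge H$, and (P) is infeasible. ∎

**Remark 2.1.** The threshold $\delta_0$ is explicit for Lipschitz problems. Suppose that, for each $\zeta_\omega$, the optimal cost of scenario $\omega$ with these integer values is finite and $\Lambda$-Lipschitz in $\|\cdot\|_\infty$ on the corresponding section of $X$. Suppose also that non-optimal patterns cost at least $v^*+\gamma$.

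Moving all $x_\omega$ in Definition 2.1 to $x_1$ gives $v(\zeta)\le v^*+2\delta(1+\Lambda)$. So we may take $\delta_0=\gamma/(2+2\Lambda)$. If the optimal pattern is unique and $\delta<\delta_0$, the algorithm polishes exactly once. For fixed $n$, its number of iterations is then polynomial in $R$, $H$, $1/\delta$ and $1/\bar p$. Note that $1/\bar p\le N$ when $\mathcal P$ contains the uniform distribution.

## 3 Polishing with the Smallest Number of Scenarios

Fix a consistent pattern. In this section, $x\in\mathbb R^d$ denotes the continuous first-stage variables. Let $f_\omega(x)$ be the least value of $c_\omega$ given $x$ and the pattern. This function is closed and convex, its domain is compact, and $|f_\omega|<H$ on that domain. We may assume that each $f_\omega$ is proper, since the contrary is detected with width one.

For a face $G$, put

$$
F_G(x)=\max_{p\in G}\sum_\omega p_\omega f_\omega(x),\qquad F=F_{\mathcal P}.
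$$

Polishing means minimizing $F$. Minimizing $F_G$ has width $|\operatorname{supp}G|$. Evaluating $F$ at a given $x$, and recovering the $y_\omega$, takes $N$ calls of width one.

### 3.1 Reduction to faces of the ambiguity set

Let $\Phi$ be proper, closed and convex with bounded domain. Write $x(\Phi)$ for its minimizer of least norm, and put

$$
\operatorname{val}(\Phi)=(\min\Phi,\ \|x(\Phi)\|),\qquad \Phi^\epsilon=\Phi+\epsilon\|\cdot\|^2.
$$

These pairs are ordered lexicographically, and two oracle calls compute one of them. We use three standard facts.

**(F1)** If $\Phi\le\Phi'$, then $\operatorname{val}(\Phi)\le\operatorname{val}(\Phi')$, and equality implies $x(\Phi)=x(\Phi')$. Indeed, if the minima agree, every minimizer of $\Phi'$ minimizes $\Phi$.

**(F2)** As $\epsilon\downarrow0$, the minimizer $x_\epsilon$ of $\Phi^\epsilon$ tends to $x(\Phi)$, and $\min\Phi^\epsilon=\min\Phi+\epsilon\|x(\Phi)\|^2+o(\epsilon)$. This follows from closedness and the inequalities $\min\Phi+\epsilon\|x_\epsilon\|^2\le\min\Phi^\epsilon\le\min\Phi+\epsilon\|x(\Phi)\|^2$.

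**(F3)** Suppose closed functions with bounded sublevel sets increase pointwise to a limit. Then their minima increase to the minimum of the limit. If that value is finite, their minimizers accumulate only at minimizers of the limit. This follows by intersecting nested compact sublevel sets.

We also use the Moreau envelope $f^{[r]}(x)=\min_u\{f(u)+r\|x-u\|^2\}$ of a proper closed convex function $f$. It is finite, convex and continuously differentiable, and it increases to $f$ as $r\to\infty$ [11, Theorems 1.25 and 2.26]. For a function built from scenario functions, the superscript $[r]$ means that each of them is replaced by its envelope.

The next proof uses the extreme-point argument of Dubins [12]. The envelopes remove the need for a constraint qualification.

**Lemma 3.1.** Let $\mathcal G$ be a finite family of faces whose union contains every face of dimension at most $d$. If $F\equiv+\infty$, then $F_G\equiv+\infty$ for some $G\in\mathcal G$. Otherwise $\operatorname{val}(F_G)=\operatorname{val}(F)$ for some $G\in\mathcal G$.

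*Proof.* Fix $\epsilon$ and $r$, and let $x$ minimize $F^{[r]}+\epsilon\|\cdot\|^2$. Let $\Gamma$ be the face of $\mathcal P$ on which $p^\top f^{[r]}(x)$ is maximal. By optimality of $x$, the compact convex set

$$
\Big\{p\in\Gamma:\ \sum_\omega p_\omega\nabla f^{[r]}_\omega(x)=-2\epsilon x\Big\}
$$

is nonempty. Let $p$ be one of its extreme points.

The smallest face of $\mathcal P$ containing $p$ lies in $\Gamma$ and has $p$ in its relative interior. Its dimension is at most $d$. Otherwise, $p$ could move both ways within that face while preserving the $d$ equations. Hence $p\in G$ for some $G\in\mathcal G$.

The point $x$ minimizes $p^\top f^{[r]}+\epsilon\|\cdot\|^2$, which is at most $F_G^\epsilon$. Therefore

$$
\min F_G^\epsilon\ge\min\big(F^{[r]}+\epsilon\|\cdot\|^2\big).
$$

One face $G$ recurs along a sequence $r\to\infty$. By (F3) and $F_G\le F$, it satisfies $\min F^\epsilon_G=\min F^\epsilon$. This proves the first claim. For the second, take a face that recurs along a sequence $\epsilon\downarrow0$ and apply (F2). ∎

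### 3.2 Removing scenarios of constant weight

Let $\mathcal P$ be a polytope, let $d\ge1$, and let $F$ be proper. Fix a face $G$ of dimension $d$ and put $E=E(G)$. For $\omega\notin E$, the weight $p_\omega$ is constant on $G$. So for every face $\Gamma$ of $G$,

$$
F_\Gamma=g+\psi_\Gamma,\qquad g=\sum_{\omega\notin E}p_\omega f_\omega,\qquad \psi_\Gamma=\max_{p\in\Gamma}\sum_{\omega\in E}p_\omega f_\omega .
$$

The next lemma gives a checkable condition under which approximating $g$ does not move the minimizer.

**Lemma 3.2.** Let $\hat g=\sum_{\omega\notin E}p_\omega\hat f_\omega$, where the $\hat f_\omega$ are closed and convex and $-H\le\hat f_\omega\le f_\omega$. Suppose that

$$
\operatorname{val}(\hat g+\psi_G)>\operatorname{val}(F_\Gamma)\quad\text{for every facet }\Gamma\text{ of }G.\tag{3.1}
$$

Then $x(\hat g+\psi_G)=x(F_G)$.

*Proof.* For $\alpha\in[0,1]$, put

$$
g_\alpha=(1-\alpha)\hat g^{[r]}+\alpha g^{[r]},\qquad \Phi_\alpha=g_\alpha+\psi_G^{[r]}+\epsilon\|\cdot\|^2.
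$$

By (3.1), (F2) and (F3), for every small $\epsilon$ and all sufficiently large $r$,

$$
\min\Phi_\alpha\ge\min\Phi_0>\min F_\Gamma^\epsilon\quad\text{for every }\alpha\text{ and every facet }\Gamma.\tag{3.2}
$$

Let $x_\alpha$ be the unique minimizer of $\Phi_\alpha$, and put $Ap=\sum_{\omega\in E}p_\omega\nabla f^{[r]}_\omega(x_\alpha)$. Call $p\in G$ a *multiplier* if it attains the maximum defining $\psi^{[r]}_G(x_\alpha)$ and

$$
Ap=-\nabla g_\alpha(x_\alpha)-2\epsilon x_\alpha .\tag{3.3}
$$

A multiplier exists by optimality. If one belonged to a facet $\Gamma$, then $g_\alpha\le g$ would give

$$
\min\Phi_\alpha=\min\Big(g_\alpha+\sum_{\omega\in E}p_\omega f_\omega^{[r]}+\epsilon\|\cdot\|^2\Big)\le\min F^\epsilon_\Gamma,
$$

contrary to (3.2). So every multiplier lies in the relative interior of $G$.

It follows that all points of $G$ attain the maximum, and hence $\partial\psi^{[r]}_G(x_\alpha)=AG$. Also, $A$ is injective on the affine hull of $G$. Otherwise, a multiplier could be moved to a facet along a direction in the kernel of $A$.

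Since $\dim G=d$, the right side of (3.3) is an interior point of $AG$. So $-\nabla g_{\alpha'}(x_\alpha)-2\epsilon x_\alpha\in AG$ for all $\alpha'$ near $\alpha$, which means $x_{\alpha'}=x_\alpha$. Thus $x_\alpha$ is locally constant on $[0,1]$, and $x_0=x_1$.

Let $r\to\infty$. By (F3), $(\hat g+\psi_G)^\epsilon$ and $F_G^\epsilon$ have the same minimizer. Now let $\epsilon\downarrow0$ and use (F2). ∎

**Theorem 3.1.** Under Assumptions 1 and 2, a pattern can be polished with finitely many oracle calls of width at most

(a) $1$, if $d=0$;

(b) $\kappa_d$, for every $\mathcal P$;

(c) $w$, if $\mathcal P$ is a polytope and $d\ge1$.

With the procedure in (b), an entire run of Algorithm 1 needs at most $2\binom N{\kappa_d}K^{\kappa_d}$ calls of width greater than one, where $K=\max_\omega|\mathcal Z_\omega|$.

*Proof.* (a) It suffices to evaluate $F$.

(b) For each scenario set $S$ of size $\kappa_d$, consider $G_S=\{p\in\mathcal P:p_\omega=0\text{ for }\omega\notin S\}$. The nonempty sets among these are faces and satisfy the hypothesis of Lemma 3.1. If some $F_{G_S}$ is identically $+\infty$, so is $F$. Otherwise, by Lemma 3.1 and (F1), a set $S$ with the largest $\operatorname{val}(F_{G_S})$ has $x(F_{G_S})=x(F)$.

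The two calls for $S$ depend only on $(\zeta_\omega)_{\omega\in S}$. Storing their answers gives the stated count.

(c) If $\dim\mathcal P<d$, then $w=\kappa_d$ and (b) applies. Otherwise $w\ge d+1$, because a $d$-dimensional face has at least $d+1$ nonconstant coordinates. By Helly's theorem, calls of width $d+1$ decide whether the domains of the $f_\omega$ intersect. Assume that they do. We proceed in two stages.

*Stage 1.* For each face $\Gamma$ with $\dim\Gamma<d$, compute $x(F_\Gamma)$ and the affine hull of $D_\Gamma=\arg\min F_\Gamma$. The affine hull takes at most $2d$ linear optimizations over $D_\Gamma$.

Stop if $F(x(F_\Gamma))=\min F_\Gamma$. If the affine hull is not $\mathbb R^d$, minimize $F$ on it by (a) or (b), and stop if the minimum equals $\min F_\Gamma$. Both stopping rules yield a minimizer of $F$, since $F_\Gamma\le F$. All widths are at most $\kappa_{d-1}\le w$.

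Suppose Stage 1 does not stop. Then every such $\Gamma$ satisfies

$$
\operatorname{val}(F_\Gamma)<\operatorname{val}(F),\qquad\text{and}\qquad \min F_\Gamma=\min F\ \Longrightarrow\ \operatorname{int}D_\Gamma\ne\emptyset.\tag{3.4}
$$

The first statement follows from (F1). The second holds because equal minima imply $\arg\min F\subseteq D_\Gamma$.

*Stage 2.* Enumerate $\mathbb Q^{d+1}$ and project the first $k$ points onto $\operatorname{epi}f_\omega$. These calls have width one. The resulting supporting inequalities and the lower bound $-H$ define a polyhedral function $\hat f^k_\omega\le f_\omega$.

A point outside the epigraph is cut off by the inequality of any sufficiently close rational point. Hence $\hat f^k_\omega\uparrow f_\omega$. If $f_\omega$ is affine on an open convex set, a rational point just below that part of the graph yields this affine function as its cut. In that case $\hat f^k_\omega=f_\omega$ on the set for all large $k$.

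For $k=1,2,\dots$ and each $d$-dimensional face $G$, form $\hat g^k$ and compute $\operatorname{val}(\hat g^k+\psi_G)$. The width is $|E(G)|\le w$, because $\hat g^k$ is known explicitly. If (3.1) holds, the computed point minimizes $F_G$ by Lemma 3.2. Stop if, in addition, $F=F_G$ at that point. The point then minimizes $F$.

It remains to prove that Stage 2 stops. Lemma 3.1 gives a $d$-dimensional face $G$ with $\operatorname{val}(F_G)=\operatorname{val}(F)$. By (F1), $F=F_G$ at $x(F_G)$. So it suffices to verify (3.1) for this $G$ and large $k$.

Let $\Gamma$ be a facet of $G$. If $\min F_\Gamma<\min F$, the required inequality follows from (F3). Otherwise $D_\Gamma$ has nonempty interior by (3.4), and $g+\psi_\Gamma$ is constant there. If a sum of convex functions is constant on an open convex set, each summand is affine on that set. Therefore $\hat g^k=g$ on $\operatorname{int}D_\Gamma$ for large $k$.

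For such $k$, the convex function $\hat g^k+\psi_\Gamma$ equals $\min F$ on an open set, so it is at least $\min F$ everywhere. Since $\hat g^k+\psi_\Gamma\le\hat g^k+\psi_G\le F_G$, we get $\min(\hat g^k+\psi_G)=\min F$. Finally, (F3) and (3.4) give

$$
\liminf_k\|x(\hat g^k+\psi_G)\|\ge\|x(F_G)\|>\|x(F_\Gamma)\|.
$$

This proves (3.1) for large $k$. ∎

## 4 Lower Bounds for Exact Decomposition Algorithms

We allow a stronger oracle than the one used so far. A call specifies a scenario set $S$ and has one block of variables $(x_\omega,y_\omega)\in C_\omega$ for each $\omega\in S$. It may add auxiliary variables, any compact convex constraint, and any finite convex objective. In particular, it may require the $x_\omega$ to agree. The oracle returns either "infeasible" or a minimizer together with the normal cones of the sets $C_\omega$ there.

Algorithms are deterministic. They know all data except the sets $C_\omega$, and they may compute anything between calls. An algorithm is *exact* if, on every feasible instance and for all correct oracle answers, it stops after finitely many calls with an optimal $x$.

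### 4.1 An adversary

We use a resisting oracle in the sense of Nemirovski and Yudin [13]. The instances have $l=0$, scalar scenario cost $y$, and

$$
C_\omega=\{(x,z,y):\ x\in X,\ z\in[0,1]^q,\ f_\omega(x)+e_\omega(x,z)\le y\le Y\}.\tag{4.1}
$$

Here $z$ is the integer variable, $e_\omega$ is a fixed convex function, $Y$ is a large constant, and $f_\omega$ is $C^2$ with positive definite Hessian.

The adversary answers each call correctly for its current instance. Between calls, it may modify the $f_\omega$ under two rules.

1. Each returned point $x_\omega$ receives a closed *protected ball* of positive radius, on which $f_\omega$ is never changed again. The radius may be chosen after the modifications that immediately follow the call, provided their supports miss the ball.
2. The total $C^2$ norm of all future modifications is limited by a positive budget, and each modification uses at most half of what remains. The initial budget is small enough to keep the Hessians uniformly positive definite. After an "infeasible" answer, the budget is reduced so that this answer stays correct. This is possible because disjoint compact sets have positive distance.

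Normal cones and optimality in a convex program are local properties. Hence every answer remains correct for all later instances. If the game continues forever, all answers are correct for the $C^2$ limit instance, so the algorithm is not exact.

### 4.2 The necessary width

**Theorem 4.1.** Let $\mathcal P$ be a polytope and let $d\ge1$. No exact algorithm uses only calls of width less than $w$, even on instances without integer variables. Hence $w$ is the smallest width that permits an exact algorithm for (P).

*Proof.* Choose a face $G$ with $\dim G\le d$ and $|E(G)|=w$. Let $V$ be the linear space parallel to $G$. Use (4.1) with $X=[-1,1]^d$, $q=0$ and $e_\omega=0$. Let $A_x$ be the matrix with columns $\nabla f_\omega(x)$.

Call an instance *regular at* $\xi\in\operatorname{int}X$ if

- $G$ is the set of maximizers of $p^\top f(\xi)$ over $\mathcal P$;
- $A_\xi$ is injective on $V$;
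- $A_\xi p=0$ for some $p$ in the relative interior of $G$.

In this case $\xi$ is the unique optimal solution. Indeed, for $x\ne\xi$,

$$
\rho(f(x))\ge p^\top f(x)>p^\top f(\xi)=\rho(f(\xi)).
$$

To construct an initial instance, choose a vector $\theta$ exposing $G$ and a relative interior point $p^0$ of $G$. We have $p^0\notin V$ and $\dim V\le d$. So there is a $d\times N$ matrix, with columns $a_\omega$, that annihilates $p^0$ and is injective on $V$. The functions $f_\omega(x)=\theta_\omega+a_\omega^\top x+\|x\|^2$ give an instance regular at $0$.

*Claim.* Let the instance be regular at $\xi$, and let $\omega\in E(G)$. There is an arbitrarily small modification of $f_\omega$ alone, supported arbitrarily near $\xi$, that gives an instance regular at an arbitrarily close point $\xi'\ne\xi$.

To prove this, consider the equations $A_xp=0$ and $f(x)\perp V$ in the unknowns $x\in\mathbb R^d$ and $p\in\operatorname{aff}G$. Their Jacobian at the current solution is

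$$
\begin{pmatrix}\sum_{\omega'} p_{\omega'}\nabla^2f_{\omega'}(\xi)&A_\xi|_V\\ (A_\xi|_V)^\top&0\end{pmatrix}.
$$

It is nonsingular, because its upper left block is positive definite and $A_\xi|_V$ is injective.

Replace $f_\omega$ by $f_\omega+\epsilon\chi$, where $\chi$ is smooth and supported near $\xi$. For small $\epsilon\neq0$, the implicit function theorem gives a nearby solution $(\xi',p')$. The vertices outside $G$ remain strictly suboptimal, so the new instance is regular at $\xi'$. We choose $\chi$ as follows.

- If $p_\omega$ is not constant on $G$, take $\chi(\xi)\ne0$. The new vector $f(\xi)$ is not orthogonal to $V$, so $\xi'\ne\xi$.
- Otherwise $\dim G<d$ and $p_\omega$ is a positive constant on $G$. Take $\nabla\chi(\xi)\notin A_\xi V$. If $\xi'=\xi$, then $A_\xi(p'-p)+\epsilon p_\omega\nabla\chi(\xi)=0$ with the old matrix $A_\xi$, which is impossible.

This proves the claim.

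The adversary keeps the instance regular at a point $\xi$ outside all protected balls. A call of width less than $w$ omits some $\omega\in E(G)$. If the answer contains $\xi$, the adversary uses this scenario to move $\xi$ off the returned points. It then chooses the new protected balls to miss $\xi$.

If the algorithm stops, at most one further modification makes its output non-optimal. If it never stops, it is not exact by Section 4.1. The last statement of the theorem now follows from Theorems 2.1 and 3.1(c). ∎

### 4.3 The necessary number of polishing steps

Sums of pointwise minima of convex functions can have exponentially many local minima; see [14]. We need such an example in one variable. The construction is related to the sawtooth interpolation of $x^2$ used by Yarotsky [15].

**Theorem 4.2.** Let $d=1$, $N\ge2$, $q\ge1$ and $1\le M\le2^{qN}$, and let $\mathcal P$ consist of the uniform distribution. Every exact algorithm makes at least $M$ calls of width $N$ on some instance with $q$ binary variables per scenario and exactly $M$ optimal patterns.

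*Proof.* Put $m=qN$ and $X=[0,M]$. For $0\le k<m$, define

$$
\tau_k(x)=\operatorname{dist}(x,2^{k+2}\mathbb Z)-2^k,\qquad u_k(x)=\sum_{i=0}^{2^m}|x-i2^{k+1}|.
$$

The function $\tau_k$ changes sign exactly at the odd multiples of $2^k$. Its slope jumps by $\pm2$ at the multiples of $2^{k+1}$. Hence both $u_k+\tau_k$ and $u_k-\tau_k$ are convex on $X$.

Partition the indices $k$ into $N$ sets $I_\omega$ of size $q$, and put

$$
e_\omega(x,z)=N\sum_{k\in I_\omega}3^k\max\{u_k(x)+\tau_k(x)-2^mz_k,\ u_k(x)-\tau_k(x)-2^m(1-z_k)\}.
$$

This function is jointly convex. Since $|\tau_k|\le2^{m-1}$, the maximum equals $u_k+\tau_k$ at $z_k=0$ and $u_k-\tau_k$ at $z_k=1$. The objective of (P) is therefore

$$
\Phi=\frac1N\sum_\omega f_\omega+W,\qquad W=\sum_{k<m}3^k(u_k-|\tau_k|).
$$

The function $W$ is affine between consecutive integers. At an odd multiple of $2^\nu$ in $(0,M)$, its slope jumps by

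$$
-2\cdot3^\nu+4\sum_{k<\nu}3^k=-2.
$$

So we can take every $f_\omega$ to be $x^2$ plus a suitable affine function, and obtain

$$
\Phi(x)=(x-j)(x-j-1)\quad\text{on }[j,j+1],\qquad 0\le j<M.
$$

On each open unit interval, the signs of the $\tau_k$ determine a unique best pattern. Different intervals have different best patterns. Indeed, among the integers separating two intervals, exactly one is divisible by the highest power $2^\nu$ that occurs, so $\tau_\nu$ changes sign exactly once between them.

The adversary maintains a unique minimizer $\xi_j$, of value $-1/4$, inside each interval. Thus there are always exactly $M$ optimal patterns. Call interval $j$ *hidden* if $\xi_j$ lies outside all protected balls. Initially all intervals are hidden.

Suppose a call returns the point $\xi_j$ of a hidden interval, but some scenario $\omega$ is absent from the call or has $x_\omega\ne\xi_j$. Take a smooth function $0\le\chi\le1$ that equals one near $\xi_j$ and has sufficiently small support. Add

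$$
N\chi(x)\big(\Phi(x-\epsilon)-\Phi(x)\big)
$$

to $f_\omega$. The $C^2$ norm of this modification tends to zero with $\epsilon$. It translates $\Phi$ near $\xi_j$, and $\Phi$ remains strictly convex on the interval. So the minimizer moves to $\xi_j+\epsilon$ and keeps its value. With small new protected balls, the interval stays hidden.

An interval therefore ceases to be hidden only when all $N$ scenarios return its minimizer in the same call. Each call of width $N$ exposes at most one interval, and narrower calls expose none.

Suppose the algorithm stops after fewer than $M$ calls of width $N$. Then some interval $j$ is still hidden. The adversary moves $\xi_j$ away from the output if necessary. It then subtracts from $f_1$ a small positive multiple of a cutoff function $\chi$ at $\xi_j$. This makes $\xi_j$ the unique optimal solution, so the output is wrong.

By Section 4.1, an exact algorithm cannot continue forever. It must therefore make an $M$-th call of width $N$, and the instance at that moment has the required properties. ∎

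Algorithm 1 attains this bound. For a small initial budget, the instances with $M$ optimal patterns in this proof have a common Lipschitz constant and a common gap. To see the gap, note that a pattern that is not best at $x$ costs at least $\Phi(x)+1/2$ when $x$ is within $1/4$ of a midpoint. Elsewhere, $\Phi$ is at least $-3/16$ minus the budget. By Remark 2.1, one choice of $\delta$ gives at most $M$ polishing steps on all these instances, and each step can be done with one call of width $N$.

## 5 Concluding Remarks

Finite exact decomposition by linear cuts does not require a binary first stage or a constraint qualification. Continuous first-stage variables do force some scenarios into a common convex program. For polyhedral ambiguity sets, the necessary and sufficient number is $w$.

These are oracle results, and no computational claim is made. The cut bound in Theorem 2.1 is exponential in the first-stage dimension and has not been optimized. The procedure in Theorem 3.1(c) is finite, but we give no uniform bound on its number of calls. For non-polyhedral ambiguity sets, width $\kappa_d$ suffices, and we have not determined the smallest width.
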